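# The Price of Strong Convergence for Split Best Proximity Point and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai and Tiammee observed that their strongly convergent shrinking projection method ran more slowly than the weakly convergent Mann iteration. We prove that such a loss is unavoidable in an infinite-dimensional separable Hilbert space, and that it can be arbitrarily large. Take any deterministic or randomized method that accesses two intersecting closed convex sets through their projections and always converges in norm to a common point. For every positive sequence $\varepsilon_n\to0$ there is a pair of sets with two properties. First, the Mann iterations that start in a prescribed compact set, with a prescribed positive lower bound on the relaxations, converge linearly. Second, with probability as close to one as desired, the output of the method after $n$ evaluations is at distance at least $\varepsilon_n$ from every solution, for all large $n$. The residual of every such method can also be forced to stay eventually above a given positive nonincreasing sequence $\rho_n$ if and only if $\sum n\rho_n^2<\infty$. The distance bound carries over to split best proximity point and equilibrium problems, nonexpansive fixed point problems and smooth convex minimization.

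*2020 Mathematics Subject Classification.* 47J25; 47H09; 41A29; 68Q17; 90C25.

*Keywords.* Shrinking projection method; Mann iteration; strong convergence; lower bounds; best proximity point; equilibrium problem.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C,D\subset H_1$ and $K\subset H_2$, a bounded linear operator $A:H_1\to H_2$, a mapping $S:C\to D$ and a bifunction $f:K\times K\to\mathbb R$. The *split best proximity point and equilibrium problem* (SBPEP) asks for a point $p\in C$ with
$$\|p-Sp\|=d(C,D),\qquad Ap\in K,\qquad f(Ap,v)\ge0\quad\text{for all }v\in K.\tag{1}$$
The problem is due to Tiammee and Suantai [1]. Under standard assumptions they proved weak convergence of the Mann-type iteration
$$u_n=(1-\alpha_n)x_n+\alpha_nP_CSx_n,\qquad x_{n+1}=P_C\big[u_n+\gamma A^*(T^f_{r_n}-I)Au_n\big],\tag{2}$$
where $T^f_r$ is the resolvent of $f$ (see [2]).

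In 2021, Suantai and Tiammee [3] obtained norm convergence with the shrinking projection technique of Takahashi, Takeuchi and Kubota [4]. If $w_n$ denotes the right-hand side of the second formula in (2), their update is
$$C_{n+1}=\{v\in C_n:\|w_n-v\|\le\|u_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{3}$$
In their experiment, however, (2) was faster than (3). This suggests a question about every modification designed to force strong convergence.

> Is there a method that converges strongly on every solvable problem and keeps at least part of the speed of the Mann iteration on the problems where that iteration is fast?

The question already arises in a very simple case of (1). Given closed convex subsets $K_1,K_2$ of a Hilbert space $H$, put $H_1=H\times\mathbb R$, $H_2=H$ and
$$C=H\times\{0\},\quad D=H\times\{1\},\quad A(x,t)=x,\quad S(x,0)=(P_{K_1}x,1),\quad K=K_2,\quad f=0.\tag{4}$$
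Then $S$ is nonexpansive, $T_r^f=P_{K_2}$, and the solution set is $(K_1\cap K_2)\times\{0\}$. Iteration (2) becomes the relaxed method of alternating projections.

The Mann iteration itself can fail to converge in norm, as Genel and Lindenstrauss [5] and Hundal [6] showed. Bauschke and Tung [7, 8] recently proved that Cesàro averaging does not repair this. The usual remedies are anchoring [9] and outer approximation [4, 10]. Their cost has been studied for individual algorithms. For instance, Dykstra's algorithm can stall for an arbitrarily long time where alternating projections do not [11].

Arbitrarily slow convergence is known for alternating projections [12] and for Douglas–Rachford splitting [13]. There are also worst-case lower bounds for whole classes of methods [14, 15], and noncomputability results for rates [16]. Such results do not settle the question, because they do not provide a hard problem that is easy for the Mann iteration.

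In this paper we answer the question negatively in infinite dimension, for all methods based on evaluations. The methods may be adaptive, discontinuous and randomized, may use unlimited memory, and may converge to any solution they like. By Theorem 3.1, each strongly convergent method is arbitrarily slow on some problem (4) that the Mann iteration solves at a linear rate. Theorem 3.4 shows that the accompanying lower bound for the residual is exact. Theorem 3.5 shows that the loss can be avoided for linearly regular pairs of sets and for pairs with a single common point. We know of no earlier result that separates the speed of the Mann iteration from that of all strongly convergent methods.

The proof uses three known ideas: a weakly null spiral as in [5, 6], an adversary who chooses unexplored directions [14], and chains of constraints that are discovered one at a time [17], with slack to handle randomization as in [18]. We combine them to make the method choose repeatedly between following the Mann iteration and converging slowly.

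## 2. Preliminaries

Let $H$ be a real Hilbert space. A *pair* consists of closed convex sets $K_1,K_2\subset H$ with $\Omega:=K_1\cap K_2\ne\emptyset$. We write $P_1,P_2$ for the two projections and define the *residual*
$$R(x)=\big(d(x,K_1)^2+d(x,K_2)^2\big)^{1/2}.$$
The mapping $T=(P_1+P_2)/2$ is firmly nonexpansive and its fixed point set is $\Omega$. The function $\varphi=R^2/4$ is convex, with the $1$-Lipschitz gradient $I-T$. The pair is *boundedly linearly regular* if on each bounded set $d(\cdot,\Omega)\le\kappa R$ for some constant $\kappa$.

**Definition 2.1.** A *method* consists of a probability space $(\Xi,\mathbb P)$ and maps $\Psi_n:\Xi\times H^{2n}\to H^2$, $n\ge0$. On a given pair it produces *queries* $q_n$ and *outputs* $x_n$ by
$$(q_n,x_n)=\Psi_n(\xi,P_1q_0,P_2q_0,\dots,P_1q_{n-1},P_2q_{n-1}).$$
We require only that $q_n$ and $x_n$ be measurable in $\xi$ for each pair. The method is *deterministic* if $\Xi$ is a single point. It is *strongly convergent* if, for every pair, $\{x_n\}$ almost surely converges in norm to a point of $\Omega$.

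Thus $n$ counts evaluations. An algorithm that makes several evaluations per iteration, such as (3) applied to (4), fits the definition once its outputs are repeated.

**Definition 2.2.** Let $a\in(0,1]$. A *Mann sequence with bound $a$* is a sequence
$$v_{k+1}=(1-\lambda_k-\mu_k)v_k+\lambda_kP_1v_k+\mu_kP_2v_k$$
whose parameters satisfy, for all $k,n\ge0$,
$$\lambda_k,\mu_k\ge0,\qquad\lambda_k+\mu_k\le1,\qquad\lambda_{2n}+\lambda_{2n+1}\ge a,\qquad\mu_{2n}+\mu_{2n+1}\ge a.$$
The set $\Theta$ of these parameter sequences is compact in the product topology.

This covers both alternating and simultaneous projections with relaxations in $[a,1]$.

All inequalities used below to define sets are continuous and affine. A vector *occurs* in an affine function or inequality if it is not orthogonal to its gradient. We write $t_+=\max\{t,0\}$.

**Lemma 2.3.** *Let $L\subset H$ be nonempty, closed and convex, and let $x\in H$.*

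1. *$\|P_Lx-z\|^2\le\|x-z\|^2-d(x,L)^2$ for all $z\in L$.*
2. *If a closed convex set $L'\subset L$ contains $P_Lx$, then $P_{L'}x=P_Lx$.*
3. *If $L+g\subset L$, then $\langle P_Lx,g\rangle\ge\langle x,g\rangle$. Equality holds if $L$ is defined by inequalities in which $g$ does not occur.*
4. *If affine functions $\ell_j$ are nonpositive on $L$ and have nonzero, pairwise orthogonal gradients, then $\sum_j\ell_j(x)_+^2/\|\nabla\ell_j\|^2\le d(x,L)^2$.*

*Proof.* Parts 1 and 2 are standard. For part 3, take $z=P_Lx+g$ in $\langle x-P_Lx,z-P_Lx\rangle\le0$, and use $-g$ as well for the equality. Part 4 follows from $\ell_j(x)\le\langle x-P_Lx,\nabla\ell_j\rangle$ and Bessel's inequality. ∎

**Lemma 2.4** (Hoffman [19]). *Let $\ell_1,\dots,\ell_m$ be continuous affine functions on a closed affine subspace $\Lambda\subset H$, and let $Q=\{x\in\Lambda:\max_j\ell_j(x)\le0\}$ be nonempty. Then there is $\kappa$ such that $d(x,Q)\le\kappa\max_j\ell_j(x)_+$ for all $x\in\Lambda$.*

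The statement reduces to the finite-dimensional one by passing to the span of the gradients. The next lemma is a standard Fejér argument (compare [20]).

**Lemma 2.5.** *For every Mann sequence with bound $a$, the numbers $\|v_k-z\|$ are nonincreasing for each $z\in\Omega$, and $R(v_{2n})\to0$. Suppose also that $d(v_k,\Omega)\le\kappa R(v_k)$ for all $k$, where $\kappa\ge1$. Then for some $p\in\Omega$,*
$$\|v_k-p\|\le4\theta^kd(v_0,\Omega),\qquad\theta=\big(1-a/(12\kappa^2)\big)^{1/4}.$$

*Proof.* Put $D_k=\lambda_kd(v_k,K_1)^2+\mu_kd(v_k,K_2)^2$. By Lemma 2.3(1) and convexity of the squared norm,
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2-D_k\quad(z\in\Omega),\qquad\|v_{k+1}-v_k\|^2\le D_k.$$
Let $\Delta=D_{2n}+D_{2n+1}$. One of $\lambda_{2n},\lambda_{2n+1}$ is at least $a/2$, so $d(v_{2n},K_1)\le\sqrt\Delta+\sqrt{2\Delta/a}$. The same bound holds for $K_2$. Hence $R(v_{2n})^2\le12\Delta/a$, which tends to zero because $\sum D_k<\infty$.

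Under the additional assumption we obtain $d(v_{2n+2},\Omega)\le\theta^2d(v_{2n},\Omega)$. Since $\theta>1/2$, this gives $d(v_k,\Omega)\le2\theta^kd(v_0,\Omega)$. Finally, $\|v_l-v_k\|\le2d(v_k,\Omega)$ for $l\ge k$. ∎

The following spiral is of the kind used in [6].

**Lemma 2.6.** *Let $\{b_k\}_{k\ge0}$ be orthonormal. Its span contains a bounded, weakly null sequence $\{g_i\}_{i\ge0}$ such that $g_0=b_0$ and*
$$\langle g_j,g_i\rangle\ge0,\qquad\langle g_j,g_{i+1}-g_i\rangle\ge0\qquad\text{whenever }j\ge i.$$

*Proof.* Divide the quarter circle from $b_k$ to $b_{k+1}$ into $2^{k+1}$ equal arcs. List all division points in order as $w_0=b_0,w_1,\dots$, and let $\beta_i$ be the angle between $w_i$ and $w_{i+1}$. Then $\beta_i\le\pi/4$ and $\sum\beta_i^2<\infty$. So the vectors $g_i=w_i/\prod_{m<i}\cos\beta_m$ are bounded and weakly null. Their coordinates are nonnegative, which gives the first inequality.

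Write $w_i=\cos t\,b_k+\sin t\,b_{k+1}$ with $0\le t<\pi/2$. Then $g_{i+1}-g_i$ is a positive multiple of $\tau=-\sin t\,b_k+\cos t\,b_{k+1}$. Let $j\ge i$. If $w_j$ lies on the same quarter circle, at an angle $t'\ge t$, then $\langle w_j,\tau\rangle=\sin(t'-t)\ge0$. Otherwise $w_j\perp b_k$, and again $\langle w_j,\tau\rangle\ge0$. ∎

**Lemma 2.7.** *Let $\{\varepsilon_n\}_{n\ge1}$ and $\{\rho_n\}_{n\ge1}$ be positive and nonincreasing, with $\varepsilon_n\to0$ and $\sum n\rho_n^2<\infty$. There is a positive, nonincreasing, square-summable sequence $\{\pi_j\}_{j\ge0}$ such that*
$$\sum_{j>2n}\pi_j^2\ge\varepsilon_n\quad(n\ge1),\qquad\frac{\pi_{2n+1}^2}{n\rho_n^2}\to\infty.$$

*Proof.* Choose positive numbers $\omega_m\uparrow\infty$ with $\sum m\omega_m\rho_m^2<\infty$, and put
$$t_m=\omega_m\rho_m^2+\frac{\varepsilon_m-\varepsilon_{m+1}}m,\qquad\pi_j^2=\sum_{m\ge1,\ 8m\ge j}t_m.$$
Then $\sum_j\pi_j^2=\sum_m(8m+1)t_m<\infty$. Moreover,
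$$\sum_{j>2n}\pi_j^2\ge\sum_{m\ge n}(8m-2n)t_m\ge\varepsilon_n,\qquad\pi_{2n+1}^2\ge\sum_{n/2\le m\le n}t_m\ge\frac n2\,\omega_{\lceil n/2\rceil}\rho_n^2.\qquad∎$$

**Lemma 2.8.** *Let $\{c_j\}_{j\ge0}$ be orthonormal, and put*
$$y_j(x)=4^{-j}-\langle x,c_j\rangle,\qquad Y=\{x:y_j(x)\ge0\text{ for all }j\}.$$
*Let $L_1$ be defined by $y_0\le0$, by $y_{j+1}\le y_j/2$ for odd $j$, and by finitely many further inequalities. Let $L_2$ be defined by $y_{j+1}\le y_j/2$ for even $j$ and by finitely many further inequalities. Assume that each further inequality has the form $\ell\le My_j$, where $M\ge0$ and no $c_m$ occurs in $\ell$. Assume also that all $y_j$ vanish at some point of $L_1\cap L_2$.*

*Then $P_{L_1}$ and $P_{L_2}$ map $Y$ into itself. Moreover, there is $\kappa\ge1$ with $d(x,L_1\cap L_2)\le\kappa R(x)$ for all $x\in Y$, where $R$ is the residual of $(L_1,L_2)$. In particular, Lemma 2.5 gives linear convergence of all Mann sequences that start in $Y$.*

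*Proof.* Let $x\in Y$, $\nu\in\{1,2\}$ and $z=P_{L_\nu}x$. The point $z'=z+\sum_j\min\{y_j(z),0\}c_j$ satisfies $y_j(z')=y_j(z)_+$. Each defining inequality of $L_\nu$ remains valid when $z$ is replaced by $z'$. Also $\|z'-x\|\le\|z-x\|$, because $y_j(x)\ge0$. Hence $z=z'\in Y$. Since $Y$ is convex, Mann sequences do not leave it.

Let $x\in Y$, and regard $y=(y_j(x))_j$ as an element of $\ell_2$. Applying Lemma 2.3(4) to both sets, we get
$$y_0\le R(x),\qquad\sum_j(y_{j+1}-y_j/2)_+^2\le\tfrac54R(x)^2.$$
As $y\ge0$, it follows that $\|y\|\le R(x)+\frac12\|y\|+\frac{\sqrt5}2R(x)$. Thus $\|y\|\le5R(x)$.

The point $x'=x+\sum_jy_jc_j$ lies in the affine subspace $\Lambda$ on which all $y_j$ vanish. It satisfies $\|x'-x\|\le5R(x)$, so $d(x',L_\nu)\le6R(x)$. Therefore $x'$ violates each of the finitely many further inequalities by at most a constant times $R(x)$. On $\Lambda$ all the other inequalities hold automatically. Lemma 2.4 completes the proof. ∎

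**Lemma 2.9** (Nesterov's accelerated gradient method; see [17, 21]). *Let $\Phi:H\to\mathbb R$ be convex, with a $\beta$-Lipschitz gradient and a minimizer $z^*$. Starting from $z$ and using $N$ gradient evaluations, the accelerated gradient method produces a point $z'$ with*
$$\Phi(z')-\Phi(z^*)\le\frac{2\beta\|z-z^*\|^2}{(N+1)^2}.$$

## 3. Main results

We first prove the lower bound, then transfer it to related problems, and finally show that it is sharp.

**Theorem 3.1 (The price of strong convergence).** *Let $H$ be separable and infinite-dimensional, and let $\mathcal M$ be a strongly convergent method. Let $V\subset H$ be nonempty and compact, $a\in(0,1]$ and $\eta\in(0,1)$. Let $\varepsilon_n>0$ tend to zero, and let $\rho_n>0$ be nonincreasing with $\sum n\rho_n^2<\infty$. Then there are a pair $(K_1,K_2)$ and constants $c>0$, $\theta\in(0,1)$, $N\in\mathbb N$ with the following properties.*

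*(a) Every Mann sequence with bound $a$ and $v_0\in V$ has a limit $p\in\Omega$, and $\|v_k-p\|\le c\theta^k$ for all $k$.*

*(b) With probability at least $1-\eta$, the outputs of $\mathcal M$ satisfy*
$$d(x_n,\Omega)\ge\varepsilon_n\quad\text{and}\quad R(x_n)\ge\rho_n\qquad\text{for all }n\ge N.$$

The pair is built in stages. At stage $i$ the Mann sequences lie in the half-space $\langle x,g_i\rangle>4$, and we make all solutions with $\langle x,g_i\rangle\le2$ hard to approach. If the method responds with an output for which $\langle x,g_i\rangle>1$, we steer the Mann sequences on to $g_{i+1}$. Since $\{g_i\}$ is weakly null, a strongly convergent method cannot respond at every stage.

*Proof.* Replacing $\varepsilon_n$ by $\sup_{m\ge n}\varepsilon_m$, we may assume that it is nonincreasing. Take $\{\pi_j\}$ from Lemma 2.7. Split an orthonormal sequence into two infinite parts $\{b_k\}$ and $\{e_m\}$, and take $\{g_i\}$ from Lemma 2.6. The statement is invariant under translations of $H$, so we may assume that $\langle v,g_0\rangle>4$ for all $v\in V$.

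**Step 1. The inequalities.** We start from $K_1=K_2=H$ and add inequalities one at a time. Most of them belong to *chains*. A chain is a growing list of vectors from $\{e_m\}$, with an inequality called a *link* between each two consecutive vectors. No vector is used twice. There are two types of chain.

- The *clock* is a chain $c_0,c_1,\dots$. With $y_j$ as in Lemma 2.8, its $j$-th link is $y_{j+1}\le y_j/2$. We call $c_j$ *small at $x$* if $|\langle x,c_j\rangle|\le4^{-j}/3$.
- The *$i$-th tail* is a chain $s^i_0,s^i_1,\dots$. Put $\sigma^i_j(x)=2^i\langle x,s^i_j\rangle/\pi_j$ and $\delta_j=2^{-j}/10$. Its $j$-th link is $\sigma^i_j-\sigma^i_{j+1}\le2\delta_j$. We call $s^i_j$ *small at $x$* if $|\sigma^i_j(x)|\le\delta_j$.

For both types,
$$\text{a link holds at every point at which its two vectors are small.}\tag{5}$$
For the clock this follows from $y_{j+1}\le\frac434^{-j-1}=\frac12\cdot\frac234^{-j}\le y_j/2$. For a tail it follows from $\delta_{j+1}\le\delta_j$.

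Links with odd $j$ are added to $K_1$, and links with even $j$ to $K_2$. The remaining inequalities all go to $K_1$. They are $y_0\le0$ and *gates* $\ell\le My_j$, where $M>0$ and $\ell$ is one of the functions
$$\ell^A_i(x)=3-\langle x,g_i\rangle-\sigma^i_0(x),\qquad\ell^B_i(x)=\langle x,g_i-g_{i+1}\rangle.$$
We call $i$ the index of the gate. Three observations hold at every moment of the construction and in the limit.

(O1) Let $z^*=\sum_j4^{-j}c_j+3\sum_{i,j}2^{-i}\pi_js^i_j$, where the sums run over the vectors chosen. At $z^*$ we have $y_j=0$, $\sigma^i_j=3$ and $\langle z^*,g_i\rangle=0$. So $z^*$ satisfies every inequality, and the two sets always form a pair.

(O2) On $K_1\cap K_2$ all $y_j$ are nonpositive. Hence a gate $\ell\le My_j$ implies $\ell\le0$ there.

(O3) If all gates present have index at most $i$, then $K_\nu+g_i\subset K_\nu$ for $\nu=1,2$, by Lemma 2.6. By Lemma 2.3(3), neither a projection nor a Mann step can then decrease $\langle\cdot,g_i\rangle$.

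**Step 2. Two operations.** We maintain an event $E\subset\Xi$, initially $\Xi$, and a finite list of *protected* compact sets and random vectors. A *protected point* is a point of one of these sets, or the value of one of these random vectors at some $\xi\in E$. Our operations will never change the projections of a protected point.

From time to time we remove a small event from $E$. The $m$-th removal, $m\ge1$, has probability at most $\eta2^{-m-1}$. The limit event $E_\infty$ therefore has probability at least $1-\eta/2$.

As $m\to\infty$, we have $\langle x,e_m\rangle\to0$ for each $x$, uniformly on compact sets. So after a removal we can always find an unused $e_m$ that is small at all protected points. All new vectors are chosen in this way.

The clock is always *open*, and at most one tail is open. We keep the following invariant:

(I) The last vector of each open chain has an even index, occurs in no inequality of $K_2$, and is small at all protected points.

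To *extend* an open chain with last index $2l$, append two new vectors, add link $2l$ to $K_2$, and add link $2l+1$ to $K_1$. This preserves (I).

Extension does not change the projections of a protected point $q$. Indeed, the two vectors of link $2l$ did not occur in $K_2$. By Lemma 2.3(3), $P_2q$ has the same coordinates as $q$ along them, so it satisfies the link by (5). By Lemma 2.3(2), $P_2q$ is unchanged. The same argument applies to link $2l+1$ and $P_1q$.

The two operations are as follows.

*Protecting an object $X$.* Here $X$ is a compact set or a finite family of random vectors. Extend every open chain, choosing the new vectors small on $X$ as well. Then add $X$ to the list. Invariant (I) still holds, and the projections on $X$ are frozen from this moment on.

*Imposing a function $\ell$.* Extend the clock, and let $c_j$ be its new last vector. This vector did not occur in $K_1$ before the extension. Hence every protected point $q$ satisfies
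$$y_j(P_1q)=y_j(q)\ge\tfrac234^{-j}.$$
After a removal from $E$, the numbers $\ell(P_1q)$ are bounded. Choose $M$ so large that $\ell(P_1q)\le My_j(P_1q)$ for all protected $q$, and add the gate $\ell\le My_j$ to $K_1$. Again (I) holds and no protected projection changes.

A frozen projection belongs to all later sets. By Lemma 2.3(2), it is also the projection onto the limit set.

**Step 3. The stages.** Choose $c_0$ small on $V$, add $y_0\le0$ to $K_1$, and put $V_0=V$ on the list. Then (I) holds.

Suppose that $V_0,\dots,V_{k-1}$ are protected. Let $V_k$ be the set of $k$-th terms of all Mann sequences with bound $a$ that start in $V$, for the current pair. It is compact, being a continuous image of $V\times\Theta$. The terms $v_0,\dots,v_k$ depend only on frozen projections, so they are the same for all later pairs and for the limit pair.

Similarly, suppose that $q_0,x_0,\dots,q_{n-1},x_{n-1}$ are protected. Let $q_n,x_n$ be the $n$-th query and output of $\mathcal M$ on the current pair. By induction on $n$, for $\xi\in E_\infty$ these are also the $n$-th query and output on all later pairs and on the limit pair.

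Stage $i\ge0$ begins with an integer $k_i$ such that $V_0,\dots,V_{k_i-1}$ are protected, all gates have index less than $i$, and
$$\langle v,g_i\rangle>4\qquad\text{for all }v\in V_{k_i}.\tag{6}$$
For $i=0$ this holds with $k_0=1$, by (O3). The stage has two parts.

*Part A.* Open the $i$-th tail by choosing a new vector $s^i_0$, and impose $\ell^A_i$. Then repeatedly protect the next query and output $(q_n,x_n)$. After each repetition, check whether
$$\mathbb P\Big(E\cap\Big\{\max_{m\le n}\langle x_m,g_i\rangle>1\Big\}\Big)>\frac\eta2.\tag{7}$$
If so, close the tail and go to Part B. The inequalities of a closed tail remain in force.

*Part B.* Impose $\ell^B_i$ and put $k=k_i$. As long as $V_k$ contains a point with $\langle v,g_{i+1}\rangle\le4$, protect $V_k$ and increase $k$ by one. When this stops, put $k_{i+1}=k$ and begin stage $i+1$.

**Step 4. Part B always ends.** Suppose that it runs forever at stage $i$. The limit pair then consists of an infinite clock and finitely many further inequalities. By (O1) it satisfies the hypotheses of Lemma 2.8. Also $V\subset Y$, because every $c_j$ is small on $V$.

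So each Mann sequence under consideration converges to a solution $p$. By (6) and (O3), $\langle p,g_i\rangle>4$. By (O2) applied to $\ell^B_i$, we get $\langle p,g_{i+1}\rangle>4$. Consequently the open sets
$$U_k=\{(v_0,(\lambda,\mu))\in V\times\Theta:\langle v_k,g_{i+1}\rangle>4\}$$
cover the compact space $V\times\Theta$. They increase with $k$, by (O3). Hence $U_k=V\times\Theta$ for all large $k$, and Part B would have stopped. This is a contradiction.

**Step 5. Some Part A never ends.** Suppose that all stages end. Each stage protects at least one output, so all $x_n$ are defined. Put
$$B_i=\Big\{\sup_n\langle x_n,g_i\rangle>1\Big\}.$$
On $E_\infty$, the sequence $\{x_n\}$ is the output of $\mathcal M$ on the limit pair, so it almost surely converges in norm. The bounded weakly null sequence $\{g_i\}$ tends to zero uniformly on compact sets. Therefore $\sup_n|\langle x_n,g_i\rangle|\to0$ almost surely on $E_\infty$, and $\mathbb P(E_\infty\cap B_i)\to0$.

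Let $E_i$ be the event $E$ at the end of Part A of stage $i$. Then $E_i\downarrow E_\infty$, so $\mathbb P(E_i\cap B_i)\to0$ as well. This contradicts (7).

From now on, $i$ is the stage whose Part A never ends, and $(K_1,K_2)$ is the limit pair. Since (7) always fails at this stage,
$$\mathbb P(E_\infty\setminus B_i)\ge1-\eta,\tag{8}$$
with $B_i$ defined as above. We write $\sigma_j$ for $\sigma^i_j$.

**Step 6. Proof of (a).** Form $L_\nu\supset K_\nu$ by deleting the gate of $\ell^A_i$ and all links of the $i$-th tail. The pair $(L_1,L_2)$ satisfies the hypotheses of Lemma 2.8, and $V\subset Y$. Hence its Mann sequences from $V$ with bound $a$ converge linearly, with common constants $c$ and $\theta$.

Let $\{v_k\}$ be one of them. We claim that
$$P_{L_\nu}v_k\in K_\nu\qquad(k\ge0,\ \nu=1,2).\tag{9}$$
The set $L_\nu$ lies between $K_\nu$ and the corresponding set at the beginning of stage $i$. So all three sets give the same projections on $V_0,\dots,V_{k_i-1}$. This proves (9) for $k<k_i$ and shows that $v_{k_i}\in V_{k_i}$.

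Let $k\ge k_i$ and $x=P_{L_\nu}v_k$. Then $x\in Y$. Also $\langle x,g_i\rangle>4$, by (6) and (O3) for $(L_1,L_2)$. No vector of the $i$-th tail occurs in $L_1$ or $L_2$, so
$$|\sigma_j(x)|=|\sigma_j(v_0)|\le\delta_j\qquad\text{for all }j.$$
By (5), $x$ satisfies all the deleted links. It also satisfies the deleted gate, because $\ell^A_i(x)<3-4+\delta_0<0$ and $x\in Y$. This proves (9).

By Lemma 2.3(2), the two pairs have the same Mann sequences from $V$. Their limits lie in $\Omega$ by Lemma 2.5. This proves (a).

**Step 7. Proof of (b).** Fix $\xi\in E_\infty\setminus B_i$. Before $x_n$ is protected, the $i$-th tail has been extended at most $n$ times. Every vector appended afterwards is small at $x_n$. Thus
$$\langle x_n,g_i\rangle\le1,\qquad|\sigma_j(x_n)|\le\tfrac1{10}\quad\text{for all }j>2n.\tag{10}$$

*The distance.* Let $z\in\Omega$. If $\langle z,g_i\rangle>2$, then $\|x_n-z\|\ge1/\|g_i\|$. Otherwise (O2) gives $\sigma_0(z)\ge1$. Since $\sum_j2\delta_j=2/5$, the links then give $\sigma_j(z)\ge3/5$ for all $j$. By (10), $\sigma_j(z)-\sigma_j(x_n)\ge1/2$ for $j>2n$, and so
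$$\|x_n-z\|^2\ge4^{-i-1}\sum_{j>2n}\pi_j^2\ge4^{-i-1}\varepsilon_n.$$
Combining the two cases,
$$d(x_n,\Omega)\ge\min\big\{\|g_i\|^{-1},\,2^{-i-1}\sqrt{\varepsilon_n}\big\}.\tag{11}$$

*The residual.* Every $x\in H$ satisfies $y_0(x)\le R(x)$ and $y_{j+1}(x)\le\frac12y_j(x)+\frac{\sqrt5}2R(x)$. By induction, $y_j(x)\le3R(x)$ for all $j$. The gate of $\ell^A_i$ is violated at $x$ by at most a constant times $d(x,K_1)$. Hence there is $M'>0$ with $\ell^A_i\le M'R$ on $H$.

Suppose that $R(x_n)\le1/M'$. Then $\sigma_0(x_n)\ge1$ by (10). Let $\ell_j=\sigma_j-\sigma_{j+1}-2\delta_j$. Telescoping gives
$$\sum_{j=0}^{2n}\ell_j(x_n)_+\ge\sigma_0(x_n)-\sigma_{2n+1}(x_n)-\tfrac25\ge\tfrac12.$$
For $j\le2n$ we have $\|\nabla\ell_j\|^2\le2\cdot4^i/\pi_{2n+1}^2$. Gradients with indices of equal parity are orthogonal. Lemma 2.3(4), applied to both sets, and the Cauchy–Schwarz inequality yield
$$\frac14\le R(x_n)^2\,\frac{2\cdot4^i(2n+1)}{\pi_{2n+1}^2}.$$
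In all cases, therefore,
$$R(x_n)\ge\min\Big\{\frac1{M'},\ \frac{2^{-i}\pi_{2n+1}}{\sqrt{8(2n+1)}}\Big\}.\tag{12}$$

The right-hand sides of (11) and (12) do not depend on $\xi$. Since $\varepsilon_n,\rho_n\to0$, Lemma 2.7 shows that they exceed $\varepsilon_n$ and $\rho_n$, respectively, for all large $n$. Together with (8), this proves (b). ∎

The theorem concerns a single sequence of outputs. One can always run a Mann sequence alongside a strongly convergent method and report the point with the smaller residual. By Theorem 3.1, the combined method is no longer strongly convergent.

In the next two corollaries, $H,V,a,\eta,\varepsilon_n,\rho_n$ are as in Theorem 3.1. Methods are understood as in Definition 2.1, with the indicated evaluations in place of projections.

**Corollary 3.2.** *Let $C,D,A$ be as in (4). Consider a method for the SBPEP that knows $C,D,A$ and accesses the other data by evaluating $S$ and the resolvents $T^f_r$. Suppose that it almost surely converges in norm to a solution on every solvable problem of the form (4). Then on one of these problems the following hold.*

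1. *Iteration (2) converges linearly from every point of $V\times\{0\}$, for all $\alpha_n,\gamma\in[a,1]$ and $r_n>0$.*
2. *With probability at least $1-\eta$, the output of the method after $n$ evaluations is at distance at least $\varepsilon_n$ from the solution set, for all large $n$.*

*Proof.* Each evaluation can be simulated by one query, so the $H$-components of the outputs form a strongly convergent method. The iterates of (2) are the even terms of the Mann sequence with $(\lambda_{2n},\mu_{2n})=(\alpha_n,0)$ and $(\lambda_{2n+1},\mu_{2n+1})=(0,\gamma)$. Apply Theorem 3.1. ∎

**Corollary 3.3.**

1. *Suppose that a method based on evaluations of $T$ almost surely converges in norm to a fixed point of every firmly nonexpansive $T:H\to H$ that has one. Then there is such a $T$ for which all iterations $v_{k+1}=(1-\alpha_k)v_k+\alpha_kTv_k$ with $v_0\in V$ and $\alpha_k\in[a,1]$ converge linearly, while with probability at least $1-\eta$ we have $d(x_n,\operatorname{Fix}T)\ge\varepsilon_n$ for all large $n$.*
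2. *Suppose that a method based on values and gradients almost surely converges in norm to a minimizer of every convex $\varphi:H\to\mathbb R$ that has a minimizer and a $1$-Lipschitz gradient. Then there is such a $\varphi$ for which gradient descent from $V$ with step sizes in $[a,1]$ converges linearly, while with probability at least $1-\eta$,*
$$d(x_n,\operatorname{argmin}\varphi)\ge\varepsilon_n\quad\text{and}\quad\varphi(x_n)-\min\varphi\ge\rho_n^2\qquad\text{for all large }n.$$

*Proof.* Take $T=(P_1+P_2)/2$ and $\varphi=R^2/4$. One query determines $T$, $\varphi$ and $\nabla\varphi$ at the query point. Both iterations are Mann sequences with $\lambda_k=\mu_k=\alpha_k/2$. Apply Theorem 3.1 with $2\rho_n$ in place of $\rho_n$. ∎

The condition $\varepsilon_n\to0$ in Theorem 3.1 is clearly necessary. We now show that the condition on $\rho_n$ is necessary too. The proof combines acceleration with Tikhonov regularization, a familiar pairing (see, for example, [22]).

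**Theorem 3.4.** *For every $u\in H$ there is a deterministic method such that, on every pair,*
$$x_n\to P_\Omega u\qquad\text{and}\qquad\sum_nnR(x_n)^2<\infty.$$
*Consequently, for a positive nonincreasing sequence $\{\rho_n\}$, the conclusion of Theorem 3.1 holds for all strongly convergent methods if and only if $\sum n\rho_n^2<\infty$.*

*Proof.* Let $p=P_\Omega u$, $\varphi=R^2/4$ and $\Phi_k=4^k\varphi+\frac12\|\cdot-u\|^2$. The function $\Phi_k$ is $1$-strongly convex, and its gradient is $2\cdot4^k$-Lipschitz. The minima $W_k=\min\Phi_k$ are nondecreasing and at most $\frac12\|p-u\|^2$. So the differences $\Delta_k=W_k-W_{k-1}$ are summable.

Put $z_0=u$. Obtain $z_k$ from $z_{k-1}$ by $9\cdot2^k$ accelerated gradient steps on $\Phi_k$, and let $\zeta_k=\Phi_k(z_k)-W_k$. By Lemma 2.9 and strong convexity,
$$\zeta_k\le\tfrac1{10}\big(\Phi_k(z_{k-1})-W_k\big).$$
For $k\ge1$ we also have
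$$3\cdot4^{k-1}\varphi(z_k)=\Phi_k(z_k)-\Phi_{k-1}(z_k)\le\zeta_k+\Delta_k.\tag{13}$$
Therefore
$$10\zeta_{k+1}\le\Phi_{k+1}(z_k)-W_{k+1}\le\zeta_k+3\cdot4^k\varphi(z_k)\le5\zeta_k+4\Delta_k.$$
This gives $\sum\zeta_k<\infty$, and then (13) gives $\sum4^k\varphi(z_k)<\infty$.

Let $x_n$ be the last $z_k$ completed after $n$ queries. The point $z_k$ is used only for $n<36\cdot2^k$, so $\sum nR(x_n)^2<\infty$.

Finally, $\|z_k-u\|^2\le\|p-u\|^2+2\zeta_k$ and $\varphi(z_k)\to0$. So every weak cluster point of $\{z_k\}$ lies in $\Omega$ and is no farther from $u$ than $p$. Hence $z_k\rightharpoonup p$ and $\|z_k-u\|\to\|p-u\|$, which gives $z_k\to p$. ∎

For example, the residual of every strongly convergent method can be kept above $1/(n\log n)$ on a problem where the Mann iteration is linear. This is false for $1/(n\sqrt{\log n})$.

The last theorem shows that the other features of Theorem 3.1 are also forced. The hard pair cannot be required to be regular or to have a unique solution. The probability $1-\eta$ cannot be replaced by $1$, and the ratio $\theta$ must depend on the method. Safeguards of the type used in the proof are common (see, for example, [23]).

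**Theorem 3.5.** *Fix a starting point $v_0$ and a parameter sequence in $\Theta$, and let $\{v_k\}$ be the resulting Mann sequence. For each property below there is a strongly convergent method that has it.*

1. *The method is deterministic and converges linearly on every boundedly linearly regular pair.*
2. *The method is deterministic and converges linearly whenever $\Omega$ is a singleton and $\{v_k\}$ converges linearly.*
3. *Whenever $\{v_k\}$ converges linearly, the method outputs this sequence with positive probability.*
4. *The method is deterministic and, for a prescribed $\theta\in(0,1)$, outputs the sequence of unrelaxed alternating projections from $v_0$ whenever that sequence has error $O(\theta^k)$.*

*Proof.* Let $h_n\to p\in\Omega$ be the outputs of a deterministic strongly convergent method, such as that of Theorem 3.4. By Lemma 2.5, a Mann sequence with summable step lengths converges in norm to a solution. In parts 1 and 2 each round uses at most three queries, which does not affect linear convergence.

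*Part 1.* Keep a point $T^jh_t$, where $T=(P_1+P_2)/2$ and initially $j=t=0$. In round $n\ge1$, test whether
$$\|T^{j+1}h_t-T^jh_t\|\le\frac{\sqrt{R(h_t)}}{(j+1)^2}.\tag{14}$$
If so, increase $j$ by one. Otherwise restart with $t=n$ and $j=0$. Output the new point $T^jh_t$.

The output is always within $2\sqrt{R(h_t)}$ of $h_t$. So it tends to $p$ if there are infinitely many restarts. Otherwise it is eventually a Mann sequence with summable step lengths. Thus the method is strongly convergent.

All points $T^jh_t$ lie in one ball about $p$. For a boundedly linearly regular pair, Lemma 2.5 therefore bounds the left side of (14) by $8\kappa\theta^jR(h_t)$, with $\kappa$ and $\theta<1$ independent of $t$. Since $R(h_t)\to0$, the test never fails once $t$ is large. So there are finitely many restarts, and the final sequence converges linearly.

*Part 2.* Let $N_n$ be the least positive integer such that $\|v_{k+1}-v_k\|\le N_n/(k+1)^2$ for all $k<n$. This sequence is nondecreasing. In round $n$, output $v_n$ if some $t$ with $1\le t\le n$ satisfies
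$$N_t=N_n\qquad\text{and}\qquad\|v_t-h_t\|+N_t/t\le1/N_t.$$
Otherwise output $h_n$.

Whenever $v_n$ is output, we have $\|v_n-h_t\|\le1/N_n$ and $t\ge N_n^2$. So the outputs tend to $p$ if $N_n\to\infty$. If $\{N_n\}$ is bounded, then $\{v_n\}$ converges to a solution, and the output is eventually always $v_n$ or always $h_n$. Thus the method is strongly convergent.

Under the hypothesis of part 2, $\{N_n\}$ is bounded and $\|v_t-h_t\|\to0$. The output is then eventually $v_n$.

*Part 3.* Draw a positive integer $N$, giving each value positive probability. Output $v_n$ as long as $N_n\le N$, and otherwise switch permanently to $\{h_n\}$. Either case gives norm convergence to a solution. If $\{v_k\}$ converges linearly, then $\sup_nN_n<\infty$, so with positive probability no switch occurs.

*Part 4.* Now let $\{v_k\}$ be the alternating projection sequence, and put $d_k=\|v_{k+1}-v_k\|$. For $k\ge1$, the variational inequalities of the projections give (compare [24])
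$$d_{k+1}^2\le\langle v_k-v_{k+1},v_{k+2}-v_{k+1}\rangle\le\langle v_k-v_{k+1},v_{k+2}-v_{k+3}\rangle\le d_kd_{k+2}.$$
If $d_{k+1}>\theta d_k$ for some $k\ge1$, all later ratios of consecutive steps are at least $d_{k+1}/d_k>\theta$. The error is then not $O(\theta^k)$. So it suffices to follow $\{v_k\}$ until such a $k$ is observed, and to switch permanently to $\{h_n\}$ at that moment. ∎

## 4. Numerical Example

The pair in Theorem 3.1 depends on the method and is infinite-dimensional. In finite dimension the Mann iteration itself converges strongly. The following example is a constant-parameter analogue of the one in [3]. It shows the slowdown observed there and how Theorem 3.5(1) removes it on a regular problem.

**Example 4.1.** Let $H=\mathbb R$, $K_1=\{0\}$ and $K_2=\mathbb R$ in (4), and take $x_0=1$ and $\alpha_n=1/2$. Iteration (2) gives $2^{-n}$. Iteration (3) adds the constraint $v\le3x_n/4$ at step $n$, so it gives $h_n=(3/4)^n$.

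Apply the restart rule (14) to $\{h_n\}$. Here $Tx=x/2$ and $R(x)=|x|$, so the test reads
$$\sqrt{h_t}\,(j+1)^22^{-j-1}\le1.$$
For $t=0$ it holds when $j=0,1$ and fails when $j=2$. The method therefore restarts at $h_3=27/64$. Since $\max_j(j+1)^22^{-j-1}=9/8$ and $\frac98\sqrt{27/64}<1$, it never restarts again. For $n\ge3$ its output is $\frac{27}82^{-n}$. Table 1 lists rounded values of these formulas.

| $n$ | Mann iteration (2) | Shrinking projection (3) | Restarted method (14) |
|---|---|---|---|
| 1 | 0.5000 | 0.7500 | 0.5000 |
| 2 | 0.2500 | 0.5625 | 0.2500 |
| 3 | 0.1250 | 0.4219 | 0.4219 |
| 10 | $9.77\times10^{-4}$ | $5.63\times10^{-2}$ | $3.30\times10^{-3}$ |
| 30 | $9.31\times10^{-10}$ | $1.79\times10^{-4}$ | $3.14\times10^{-9}$ |

Table 1: Distance to the solution after $n$ iterations.

The restarted method recovers the ratio $1/2$ per iteration of the Mann sequence. By Theorem 3.1, no rule can preserve linear convergence on all infinite-dimensional problems and remain strongly convergent.

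## References

[1] J. Tiammee, S. Suantai, On solving split best proximity point and equilibrium problems in Hilbert spaces. *Carpathian J. Math.* 35 (2019) 385–392.

[2] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* 6 (2005) 117–136.

[3] S. Suantai, J. Tiammee, The shrinking projection method for solving split best proximity point and equilibrium problems. *Filomat* 35 (2021).

[4] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* 341 (2008) 276–286.

[5] A. Genel, J. Lindenstrauss, An example concerning fixed points. *Israel J. Math.* 22 (1975) 81–86.

[6] H. S. Hundal, An alternating projection that does not converge in norm. *Nonlinear Anal.* 57 (2004) 35–61.

[7] H. H. Bauschke, T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026).

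[8] H. H. Bauschke, T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026).

[9] B. Halpern, Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73 (1967) 957–961.

[10] H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* 26 (2001) 248–264.

[11] H. H. Bauschke, R. S. Burachik, D. B. Herman, C. Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections. arXiv:2001.06747 (2020).

[12] H. H. Bauschke, F. Deutsch, H. Hundal, Characterizing arbitrarily slow convergence in the method of alternating projections. arXiv:0710.2387 (2007).

[13] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes. arXiv:1406.4834 (2014).

[14] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

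[15] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[16] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* 11 (2015); arXiv:1506.05127.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[18] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.

[19] A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952) 263–265.

[20] H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems. *SIAM Rev.* 38 (1996) 367–426.

[21] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009) 183–202.

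[22] H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization. *J. Math. Anal. Appl.* 457 (2018) 1065–1094.

[23] A. Themelis, P. Patrinos, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control* 64 (2019) 4875–4890.

[24] D. R. Luke, M. Teboulle, N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections. arXiv:1704.08926 (2017).
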